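\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\def\a{\boldsymbol\alpha}
\def\e{\boldsymbol\varepsilon}
\def\Sg{\mathbf\Sigma}
\def\Ga{\mathbf\Gamma}
\def\I{\mathbf I}
\def\tr{\operatorname{tr}}
\def\sgn{\operatorname{sgn}}
\def\cp{\stackrel{p}{\to}}
\def\cd{\stackrel{d}{\to}}
\def\done{\hfill$\Box$}
\allowdisplaybreaks

\title{\bf A square-root law for high dimensional alpha tests that remain valid under skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Robust alpha tests gain power from heavy tails by assuming symmetric errors, whereas a pricing model only restricts conditional means. We determine how much of this gain survives if the level must hold for all martingale difference errors with nondegenerate conditional variances and bounded conditional moments of some order above two. Under the alternative, let the errors have a given smooth law whose Fisher information is $\kappa$ times its inverse covariance, and let alpha have any prior under which the one-period Sharpe ratio tends to zero. A consistent valid test then exists exactly when the likelihood ratio test that trusts the error law is consistent. If the Sharpe ratio accumulated by a Bayesian investor has a nonrandom limit, validity divides the best noncentrality by $\sqrt\kappa$. Without such a limit, but under a stronger bound on the one-period Sharpe ratio, validity divides the order of the R\'enyi divergence by $\kappa$. For normal scale mixtures with weak cross-sectional dependence, we construct one valid test that needs neither the loadings, the covariance nor the mixing law. Its efficiency relative to least squares is $\sqrt\kappa$ against dense alternatives, which is minimax optimal. If the logarithm of the dimension is at most a small power of the sample size, its efficiency is $\kappa$ against sparse alternatives, which is optimal for diagonal covariance matrices.
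\end{abstract}

\section{Introduction}

A linear factor pricing model asserts that a few traded factors account for all expected excess returns. Its testable content is that the intercepts, or alphas, of $N$ time series regressions vanish. The test of Gibbons et al.\ (1989) requires $N$ to be smaller than the sample size $T$. For larger $N$, least squares alphas have been aggregated by sums of squares (Pesaran and Yamagata, 2024), maxima (Feng et al., 2022), intermediate norms (Zhao, Ma and Feng, 2026) and ridge forms (Zhao and Zhuang, 2026).

Returns have heavy tails, and a second line of work turns this into power. Liu et al.\ (2023) proposed a sum-type spatial-sign test. Zhao et al.\ (2024), our starting point, added a max-type test and combined the two, aiming at robustness to both tails and sparsity. Inverse norm weights increase the power further (Feng et al., 2021; Yan et al., 2025), and Feng (2026) surveys the area. For multivariate $t_3$ errors in the location problem, the efficiency over least squares is $2.55$ for spatial signs and $3$ for inverse norm weights.

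These procedures are calibrated under symmetric errors, so that the spatial median equals the mean. Pricing theory does not imply symmetry. Stock returns are skewed, and their skewness depends on past returns (Chen et al., 2001). A rejection may therefore reflect skewness in a correctly priced market. This raises the question of whether any of the gain belongs to the pricing hypothesis itself. The classical answer is negative: under moment restrictions alone, the sample mean is efficient (Chamberlain, 1987); see Zhu and Duchi (2026) for recent power bounds for a scalar mean. That answer concerns a given direction of mispricing. In high dimensions the direction must be found, and the shape of the errors can be used to find it without being trusted.

We call a test valid if it keeps its level under the martingale difference condition (C1) below. Let $\kappa\ge1$ be the ratio of the Fisher information of the errors to their inverse covariance. The paper makes three contributions.
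\begin{itemize}
\item[1.] For smooth errors and any prior with vanishing one-period Sharpe ratio, we show that validity costs nothing for consistent detection. When the accumulated feasible Sharpe ratio has a nonrandom limit, it costs exactly a factor $\sqrt\kappa$ in noncentrality (Theorems \ref{t1} and \ref{t2}). The prior need not have independent coordinates.
\item[2.] When the squared one-period Sharpe ratio is $o(T^{-1/2})$, we obtain an identity that needs no such limit. The R\'enyi divergence of order $b$ between the null class and the alternative agrees asymptotically with that of order $b/\kappa$ between the trusted null law and the alternative (Theorem \ref{t3}).
\item[3.] Under weak cross-sectional dependence, we give a single feasible valid test. For normal scale mixtures it attains the exact minimax power against dense alternatives, with efficiency $\sqrt\kappa$. Under a growth condition on $\log N$ it has the full efficiency $\kappa$ against sparse alternatives (Theorems \ref{t4} and \ref{t5}).
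\end{itemize}
For multivariate $t_3$ errors, the attainable efficiencies are thus $1.73$ and $3$. Least squares can be beaten without assuming symmetry, but the dense efficiency $2.55$ of spatial signs cannot be kept.

Several ideas are borrowed. The link between testing and trading appears in Kabanov and Kramkov (1998), F\"ollmer and Leukert (1999) and Shafer and Vovk (2001). Theorem \ref{t1} adapts it to our setting through a bounded version of the minimal martingale measure of F\"ollmer and Schweizer (1991). Da et al.\ (2024) study the Sharpe ratio of an investor who must learn the alphas. Arbitrary priors are handled by a covariance bound of the kind used by Montanari (2008) and Eldan (2020). Theorem \ref{t3} was suggested by the power transformation for portfolio problems with unhedgeable risk (Zariphopoulou, 2001; Tehranchi, 2004). To our knowledge, the comparisons in Theorems \ref{t2} and \ref{t3} and the resulting optimal efficiencies are new.

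Section 2 derives the power envelope. Section 3 constructs the feasible test, and Section 4 concludes. The proofs are in the Appendix.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|u|_{\Sg}=(u^\top\Sg u)^{1/2}$, and $\|X\|_r=(E|X|^r)^{1/r}$ for a random variable. $E_{t-1}$ is expectation given the past. Limits are as $T\to\infty$, and $N$ and the parameters may depend on $T$. The constants $K,C,c>0$ do not. We fix $q\in(2,3]$ and a level $\gamma\in(0,1)$, and put $z_\gamma=\Phi^{-1}(1-\gamma)$.

\section{Power envelope of valid tests}

Consider the model and hypothesis
\begin{equation}\label{mod}
Y_t=\a+\mathbf Bf_t+\e_t\in\mathbb R^N,\quad t=1,\dots,T,\qquad H_0:\a=0.
\end{equation}
The factors $f_t\in\mathbb R^p$, with $p$ fixed, are treated as constants. They form the rows of $\mathbf F$, and $\mathbf M_{\mathbf F}$ is the projection orthogonal to its columns. Under $H_0$ we assume only the following.
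\begin{itemize}
\item[(C1)] For a positive definite $\Sg$, all $t$ and all $u\in\mathbb R^N$,
\[
E_{t-1}\e_t=0,\qquad E_{t-1}(u^\top\e_t)^2\ge K^{-1}|u|_{\Sg}^2,\qquad E_{t-1}|u^\top\e_t|^q\le K|u|_{\Sg}^q.
\]
\end{itemize}
In this section $\Sg$ is given and the null value of $\mathbf B$ is zero. Tests may be randomized and may depend on the alternative law. They may also use an extra observed variable $V_t$, such as a volatility level; a constant $V_t$ means that there is none. Upper bounds on power then also hold for tests without these advantages.

Let $\mathcal N(\Sg,K)$ be the set of laws of $(Y_t,V_t)_{t\le T}$ under which $\e_t=Y_t$ satisfies (C1). A sequence of tests $\varphi$ is \emph{valid} if
\[
\limsup\ \sup_{Q\in\mathcal N(\Sg,K)}E_Q\varphi\le\gamma\quad\text{for every }K.
\]
For an alternative law $P$, put
\[
\mu_t=E_{t-1}Y_t,\qquad e_t=Y_t-\mu_t,\qquad S_t=\sum_{s\le t}\mu_s^\top\Sg^{-1}\mu_s.
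\]
When $P$ mixes over a prior for $\a$, $S_T$ is the squared Sharpe ratio accumulated by an investor who learns $\a$ from the data.

\begin{theorem}\label{t1}
Suppose that under $P$ the $e_t$ satisfy (C1), that $\max_t\|\Sg^{-1/2}E_{t-1}(e_te_t^\top)\Sg^{-1/2}-\I\|$ is bounded by a nonrandom sequence tending to zero, and that $\max_t\mu_t^\top\Sg^{-1}\mu_t\cp0$. If $S_T\cp d^2$ for a constant $d\in[0,\infty]$, then every valid test satisfies
\[
\limsup E_P\varphi\le\Phi(d-z_\gamma),
\]
and some valid test has this limiting power. If $d=\infty$, its size can be made to tend to zero.
\end{theorem}

We compare this with the power of a test that trusts the error law. Let
\begin{equation}\label{alt}
Y_t=h_t\a+\e_t,\qquad \a\sim\pi,\qquad |h_t|\le K,
\end{equation}
where the $h_t$ are constants and $(\e_t,V_t)$ are i.i.d.\ with law $P_\varepsilon$, independently of $\a$. Known loadings correspond to $h_t=1$. The choice $h=\mathbf M_{\mathbf F}1_T$ is model \eqref{mod} with loadings that hide $\a$ as far as possible. Let $P$ be the law of the data under \eqref{alt}, and $P_0$ their law when $\a=0$. We use the following conditions.
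\begin{itemize}
\item[(C2)] The errors satisfy (C1) and have covariance $\Sg$. For $\|a\|\le1/K$, the law of $(\e_t+\Sg^{1/2}a,V_t)$ has a positive density $\ell_a$ with respect to $P_\varepsilon$. There is a centred score vector $\psi$ with $E\psi\psi^\top=\kappa_T\I$, $\kappa_T\to\kappa$ and $E|u^\top\psi|^q\le K\|u\|^q$. For every $a$ in this ball and every probability measure $\nu$ on it,
\[
\|\log\ell_a-a^\top\psi\|_2\le K\|a\|^2,\qquad
\Big\|\int(\ell_a-1-a^\top\psi)\,\nu(da)\Big\|_2\le K\Big\|\int aa^\top\nu(da)\Big\|_F.
\]
\item[(C3)] $\e_t=v_t\Ga W_t$, where $\Ga$ is nonsingular and $\Sg=\Ga\Ga^\top$. The $v_t>0$ are i.i.d.\ with $Ev_t^2=1$, $Ev_t^q<\infty$ and $\kappa_v=Ev_t^{-2}<\infty$. The $W_{ti}$ are i.i.d., independent of $(v_t)$, with mean zero, variance one and finite $q$th moment. The laws of $v_t$ and $W_{ti}$ are fixed.
\end{itemize}

\begin{prop}\label{p1}
Assume (C3) and $E\exp(c/v_t^2)<\infty$ for some $c>0$. Let $W=W_{11}$ have a positive density $g$ with score $\phi=-g'/g$ and $E|\phi(W)|^q<\infty$. Suppose that $l_x=g(W-x)/g(W)$ satisfies
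\[
\|l_x-1-x\phi(W)\|_2+\|\log l_x-x\phi(W)\|_2\le Cx^2e^{Cx^2},\qquad x\in\mathbb R.
\]
Then (C2) holds with $V_t=v_t$ and $\kappa=\kappa_vE\phi(W)^2$. If $g$ is symmetric and $N\to\infty$, it also holds with constant $V_t$ and the same $\kappa$.
\end{prop}

\begin{remark}\rm
Condition (C3) is a version of the error model of Zhao et al.\ (2024). The condition on $g$ holds for the normal density and whenever $\log g$ has bounded first and second derivatives. Proposition \ref{p1} therefore covers all four of their simulation designs. The normal, multivariate $t_3$, normal mixture and independent $t_3$ component designs have $\kappa=1$, $3$, $2.14$ and $2$.
\end{remark}

\begin{theorem}[Square-root law]\label{t2}
Assume \eqref{alt} and (C2). Let $\pi$ be any prior under which $\a^\top\Sg^{-1}\a\le\eta^2$, where $\eta\to0$.
\begin{itemize}
\item[(i)] The following are equivalent: $S_T\cp\infty$ under $P$; some test of $P_0$ against $P$ has both error probabilities tending to zero; some test has power tending to one under $P$ and size tending to zero on every $\mathcal N(\Sg,K)$.
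\item[(ii)] If $S_T\cp d^2<\infty$ under $P$, then the most powerful level $\gamma$ test of $P_0$ has limiting power $\Phi(\sqrt\kappa\,d-z_\gamma)$. The largest limiting power of a valid test is $\Phi(d-z_\gamma)$.
\end{itemize}
\end{theorem}

Within these assumptions, part (i) transfers every threshold for consistent detection to valid tests, whatever the pattern of the alphas. For a point prior, $d^2=\lim\sum_th_t^2\a^\top\Sg^{-1}\a$ and part (ii) gives the classical least squares bound.

The next result also covers cases where $S_T$ stays random. For $0<b<1$, the R\'enyi divergence is $D_b(Q\|P)=(b-1)^{-1}\log\int(dQ)^b(dP)^{1-b}$.

\begin{theorem}\label{t3}
Under the assumptions of Theorem \ref{t2}, suppose that $T\eta^4\to0$. Then, for every $b\in(0,1)$ and every sufficiently large fixed $K'$,
\[
\exp\Big\{-\inf_{Q\in\mathcal N(\Sg,K')}D_b(Q\|P)\Big\}-\exp\{-D_{b/\kappa}(P_0\|P)\}\to0.
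\]
\end{theorem}

For normal scale mixtures, $S_T$ can be computed with no restriction on $N/T$.

\begin{prop}\label{p2}
Assume \eqref{alt} and (C3), with normal $W_t$, $V_t=v_t$ and $T^{-1}\sum_th_t^2\to\omega>0$. Let $\a=(\omega T)^{-1/2}\Ga a$, where the $a_i$ are independent and symmetric, $|a_i|\le K$, $\max_iEa_i^2\to0$ and $\sum_i(Ea_i^2)^2=O(1)$. With $a^*$ an independent copy of $a$, put
\[
\Psi(u)=\sum_{i=1}^N\{E\exp(ua_ia_i^*)-1\}.
\]
Then the conditions on $e_t$ and $\max_t\mu_t^\top\Sg^{-1}\mu_t$ in Theorem \ref{t1} hold, and $S_T=\Psi(\kappa_v)/\kappa_v+o_p(1)$.
\end{prop}

For example, let $\Ga=\I$ and let $a_i=\pm A$ with total probability $s/N$, and zero otherwise. Then $\Psi(u)=s^2N^{-1}\{\cosh(uA^2)-1\}$. To give the same power, normal errors would need $xT$ observations, where $\Psi(x)=\Psi(\kappa_v)/\kappa_v$. This efficiency $x$ tends to $\sqrt{\kappa_v}$ as $A\to0$ and to $\kappa_v$ as $A\to\infty$.

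For dense alternatives, define
\[
\Delta(\a)=\frac{\omega T\|\a\|^2}{\sqrt{2\tr(\Sg^2)}}.
\]
This is the noncentrality of the sum-type test of Chen and Qin (2010) with $\omega T$ observations.

\begin{cor}\label{c1}
Assume (C3) with normal $W_t$ and $\|\Sg\|/\|\Sg\|_F\to0$. Suppose that $h=\mathbf M_{\mathbf F}1_T$ has bounded entries and $\|h\|^2/T\to\omega>0$. For every valid test and every $\Delta>0$, there are $\a$ and $\mathbf B$ with $\Delta(\a)=\Delta$ at which its power in model \eqref{mod} is at most $\Phi(\sqrt{\kappa_v}\,\Delta-z_\gamma)+o(1)$.
\end{cor}

\section{Robust combination test}

We now let $\mathbf B$, $\Sg$ and the error law be unknown. Robust weights are used to select portfolios, and the portfolios are judged only by their later least squares alphas.

Divide the dates into consecutive blocks of length $m$, dropping any remainder, and put $L=\log m$. Keep a block if its regression on $(1,f_t)$ has full rank and all leverages are at most $L/m$. Call the kept blocks $I_1,\dots,I_J$. Within a block, let $\tilde h_t$ and $Z_t$ be the residuals of $1$ and $Y_t$ on $f_t$, and let $\hat\e_t$ be the residual of $Y_t$ on $(1,f_t)$. Define
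\[
w_t=\min\Big\{L,\frac{\sum_{s\in I_j}\|\hat\e_s\|^2}{m\|\hat\e_t\|^2}\Big\},\quad
M_j=\sum_{t\in I_j}\tilde h_tZ_t,\quad G_j=\sum_{t\in I_j}\tilde h_tw_tZ_t,\quad n_j=\sum_{t\in I_j}\tilde h_t^2,
\]
and $n=\sum_jn_j$. We set $w_t=L$ if $\hat\e_t=0$, and elsewhere $0/0=0$. We impose the following condition.
\begin{itemize}
\item[(C4)] (i) $\|\Sg\|\le K\delta\|\Sg\|_F$, where $T^{-1}\le\delta\to0$. Moreover $m\to\infty$ and $\log m=o(\log(1/\delta))$. (ii) The entries of $h=\mathbf M_{\mathbf F}1_T$ are bounded, and both $\|h\|^2/T$ and $n/T$ tend to $\omega>0$.
\end{itemize}

\begin{remark}\rm
If $\|\Sg\|/\|\Sg\|_F\le N^{-c}$ and $N\to\infty$, one may take $m=\lceil\log\min(N,T)\rceil$. Part (ii) holds in probability for bounded, stationary and ergodic factors with nonsingular covariance. Indeed, each block is then kept with probability tending to one, and $1\ge n_j/m\cp\omega$.
\end{remark}

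Conditional variances may change under (C1), so we stop at a fixed amount of realized variance, as in Lai and Siegmund (1983). For a finite sequence $D=(D_k)$ and $\sigma>0$, let $\nu$ be the first $k$ with $\sum_{j\le k}D_j^2\ge\sigma^2$, or the last index if there is none. With an independent $U\sim N(0,1)$, put
\begin{equation}\label{stop}
\mathcal S(D,\sigma)=\sigma^{-1}\Big\{\sum_{k\le\nu}D_k+\Big(\sigma^2-\sum_{k\le\nu}D_k^2\Big)_+^{1/2}U\Big\}.
\end{equation}

\emph{Dense alternatives.} Let $J_0=\lceil\sqrt J\rceil$, let $\hat\kappa$ be the average of $w_t$ over the first $2J_0$ blocks, and put
\[
\hat\tau=\frac1{J_0}\sum_{j\le J_0}\frac{(M_{2j-1}^\top M_{2j})^2}{n_{2j-1}n_{2j}},\qquad
\hat\sigma^2=\frac{\hat\kappa\hat\tau n^2}{2},\qquad \theta_k=\sum_{j<k}G_j.
\]
Our two sum-type statistics are
\[
T_{DS}=\mathcal S\big((\theta_k^\top M_k)_{k>2J_0},\hat\sigma\big),\qquad
T_{LS}=\frac{\sum_{j<k}M_j^\top M_k}{n\hat\tau^{1/2}}.
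\]

\emph{Sparse alternatives.} Here we split the sample, as in projection tests (Liu et al., 2024). Let $J_1$ be the first index with $n':=\sum_{j>J_1}n_j\le n/L$, and let $\chi(x)=\min(e^{x^2/4},\sqrt N)$. Define
\[
\hat s_i^2=\sum_{j\le J_1}G_{ji}^2,\quad t_i=\frac{\sum_{j\le J_1}G_{ji}}{\hat s_i},\quad
\vartheta_i=\frac{\sgn(t_i)\chi(t_i)}{\hat s_i},\quad
T_{SP}=\frac{\sum_{j>J_1}\vartheta^\top M_j}{\{\sum_{j>J_1}(\vartheta^\top M_j)^2\}^{1/2}}.
\]

Following the power enhancement principle of Fan et al.\ (2015), the combination test rejects if
\[
T_{DS}>z_\gamma\qquad\text{or}\qquad\max(T_{SP},T_{LS})>L.
\]

\begin{theorem}\label{t4}
Under (C1) and (C4), for any $\mathbf B$, the rejection probability tends to $\gamma$ if $\a=0$. It tends to one if $\Delta(\a)/L\to\infty$.
\end{theorem}

Recall the detection boundary of Ingster (1997) and Donoho and Jin (2004). It is $\rho(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$.

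\begin{theorem}\label{t5}
Assume (C3) and (C4).
\begin{itemize}
\item[(i)] Let $W_{ti}$ be symmetric with finite fourth moment. If $\Delta(\a)\to\Delta<\infty$, then $T_{DS}\cd N(\sqrt{\kappa_v}\,\Delta,1)$. In particular, the combination test attains the bound of Corollary \ref{c1}.
\item[(ii)] Let $W_t$ be normal, let the correlation matrix $\mathbf R$ of $\Sg$ satisfy $\|\mathbf R\|\le K$, and let $\log N\le T^{c_0}$ with $c_0<1/2-1/q$. Fix $\beta\in(1/2,1)$ and $r>0$. Suppose that $\a$ has $\lceil N^{1-\beta}\rceil$ nonzero entries, each with
\[
\alpha_i^2=\frac{2r\,\Sigma_{ii}\log N}{\kappa_v\,\omega T}.
\]
If $r>\rho(\beta)$, the power tends to one. If $r<\rho(\beta)$ and $\Sg$ is diagonal, every test of asymptotic level $\gamma$ under (C3) has worst-case power at most $\gamma+o(1)$, even if it observes $(v_t)$.
\end{itemize}
\end{theorem}

\section{Conclusion}

Heavy tails help to test the pricing hypothesis even when no symmetry is assumed under the null. For normal scale mixtures, under the conditions above, the full efficiency $\kappa$ survives against sparse alternatives and its square root survives against dense ones. Theorems \ref{t2} and \ref{t3} show that the underlying comparison does not depend on the pattern of the alphas.

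The results have limits. The tests in Section 2 use the alternative law. The feasible test is proved optimal only for normal scale mixtures; for general skewed errors it retains the least squares rate up to the factor $L$. Our least favourable null laws are serially dependent, so the upper bounds need not apply if independence is assumed. All results are asymptotic, and we have not studied the choice of $m$ in finite samples.

\appendix
\section{Proofs of all theorems}

For martingale differences $X_k$, we use the inequalities of Burkholder and of von Bahr and Esseen (1965) in the form
\begin{equation}\label{mart}
\Big\|\sum X_k\Big\|_q^2\le C\sum\|X_k\|_q^2,\qquad E\Big|\sum X_k\Big|^{q/2}\le2\sum E|X_k|^{q/2}.
\end{equation}
Put $s_k^2=E_{k-1}X_k^2$. If $\sum E_{k-1}|X_k|^q\cp0$ and $\sum s_k^2=O_p(1)$, then $\max_k|X_k|\cp0$ and $\max_k|\sum_{j\le k}(X_j^2-s_j^2)|\cp0$. If also $\sum s_k^2\cp\sigma^2$, a constant, then $\sum X_k\cd N(0,\sigma^2)$ (Hall and Heyde, 1980, Theorem 2.23 and Corollary 3.1). We refer to these facts as the martingale CLT.

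\begin{lemma}\label{l1}
In \eqref{stop}, let $\sigma$ be known at time zero. Write $D_k/\sigma=X_k+A_k$, with martingale differences $X_k$ and predictable $A_k$.
\begin{itemize}
\item[(i)] If $A_k=0$ and $\sum_{k\le\nu}E_{k-1}|X_k|^q\cp0$, then $\mathcal S\cd N(0,1)$.
\item[(ii)] If $\sum E_{k-1}|X_k|^q\cp0$, $\sum s_k^2\cp1$ and $\sum|A_k-ds_k^2|\cp0$, then $\mathcal S\cd N(d,1)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} (i) We follow McLeish (1974). After a further predictable stopping, which acts with probability tending to zero, we have $E\sum_{k\le\nu}|X_k|^q\to0$. The product $\prod_{k\le\nu}(1+ixX_k)$ has mean one. Its squared modulus is at most $e^{x^2}(1+x^2X_\nu^2)$, so it is uniformly integrable. It differs by $o_p(1)$ from the bounded variable
\[
\exp\Big\{ix\sum_{k\le\nu}X_k+\frac{x^2}2\min\Big(1,\sum_{k\le\nu}X_k^2\Big)\Big\},
\]
whose mean is $e^{x^2/2}Ee^{ix\mathcal S}$.

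(ii) Since $\max s_k\cp0$, we have $\sum A_k^2\cp0$. The partial sums of $D_k^2/\sigma^2$ and $s_k^2$ thus differ uniformly by $o_p(1)$, and both tend to one at $k=\nu$. So $\sum_{k\le\nu}A_k\cp d$, the term with $U$ is negligible, and the martingale CLT applies. \done

\begin{lemma}\label{l2}
Let $Y=\mu+e$, where $Ee=0$, $E|u^\top e|^q\le K\|u\|^q$, $\|Eee^\top-\I\|\le\epsilon$ and $\|\mu\|\le\epsilon$. For small $\epsilon$, there is a function $\xi$ of $e$ with
\[
|\xi|\le2\sqrt\epsilon,\qquad E\xi=0,\qquad E(1-\xi)Y=0,\qquad E\xi^2=(1+o(1))\|\mu\|^2.
\]
Here $o(1)$ is uniform as $\epsilon\to0$. The law of $Y$, multiplied by $1-\xi$, satisfies the bounds in (C1) with $\Sg=\I$ and a constant depending only on $K$ and $q$.
\end{lemma}

\noindent{\it Proof.} Let $[x]$ be $x$ clipped to $[-\sqrt\epsilon,\sqrt\epsilon]$. For $\|\theta\|\le2\epsilon$, the inequalities of Chebyshev and H\"older give
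\[
\|E\,ee^\top1\{|\theta^\top e|>\sqrt\epsilon\}\|\le C\epsilon^{1-2/q}.
\]
So the map $\theta\mapsto\theta+\mu-E([\theta^\top e]e)$ has Lipschitz constant $o(1)$ on the ball of radius $2\|\mu\|$, and it sends $0$ to $\mu$. Iteration gives a fixed point $\theta=\mu+o(\|\mu\|)$, which is measurable in the law of $Y$. Take $\xi=[\theta^\top e]-E[\theta^\top e]$. Then $E\xi e=\mu$ and $\|\xi-\theta^\top e\|_2=o(\|\theta\|)$. The last claim follows from $1/2\le1-\xi\le2$. \done

\medskip
In the proofs of Theorems \ref{t1}--\ref{t3} we change coordinates so that $\Sg=\I$.

\subsection{Proof of Theorem \ref{t1}}

Choose $\epsilon\to0$ so that it bounds the covariance error and $\mathcal A=\{\max_t\|\mu_t\|\le\epsilon\}$ has $P(\mathcal A)\to1$.

Let $d<\infty$. Define $Q$ date by date. As long as $\|\mu_s\|\le\epsilon$ for all $s\le t$, multiply the conditional law of $(Y_t,V_t)$ under $P$ by the factor $1-\xi_t$ of Lemma \ref{l2}. Afterwards, draw $Y_t$ from $N(0,\I)$, keep $V_t$ constant and put $\xi_t=0$. Then $Q\in\mathcal N(\I,K')$ for a fixed $K'$. On $\mathcal A$ its density with respect to $P$ is $\Xi=\prod_t(1-\xi_t)$, and the martingale CLT gives $\log\Xi\cd N(-d^2/2,d^2)$ under $P$. For any test and any $c>0$,
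\[
E_P\varphi\le cE_Q\varphi+E_P(1-c\,\Xi1_{\mathcal A})_+.
\]
With $c=\exp(dz_\gamma-d^2/2)$, the last term tends to $\Phi(d-z_\gamma)-c\gamma$. This proves the upper bound.

For $d=0$ use $\varphi\equiv\gamma$. Otherwise put $D_t=\mu_t^\top Y_t1\{\|\mu_t\|\le\epsilon,\ S_t\le A\}$, where $\mu_t$ is always the function of the past computed under $P$.

If $0<d<\infty$, take $A=d^2+1$ and reject when $\mathcal S(D,d)>z_\gamma$. Along any null sequence, $\sum E_{t-1}|D_t|^q\le KA\epsilon^{q-2}$, so Lemma \ref{l1}(i) gives validity. Under $P$, on an event of probability tending to one, $D_t$ has conditional mean $\|\mu_t\|^2$ and conditional variance $(1+o(1))\|\mu_t\|^2$ for all $t$. Lemma \ref{l1}(ii) gives the power.

If $d=\infty$, let $A\to\infty$ so slowly that $P(S_T>A)\to1$, and reject when $\sum D_t>A/2$. The martingale part of this sum has variance $O(A)$ under both hypotheses. Its drift is zero under the null, and is at least $A-\epsilon^2$ with $P$-probability tending to one. Chebyshev's inequality completes the proof. \done

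\subsection{Proof of Theorem \ref{t2}}

Let $\bar\a_t$ and $\mathbf C_t$ be the posterior mean and covariance of $\a$ after date $t$. Then $\mu_t=h_t\bar\a_{t-1}$, and $e_t=\e_t+h_t(\a-\bar\a_{t-1})$ has conditional covariance $\I+h_t^2\mathbf C_{t-1}$. Since $\|\mathbf C_{t-1}\|\le\eta^2$ and $\|\mu_t\|\le K\eta$, Theorem \ref{t1} applies.

The key step is a bound on $\mathbf C_t$ that holds for every prior. We have $E_{t-1}(\bar\a_t-\bar\a_{t-1})e_t^\top=h_t\mathbf C_{t-1}$. Bessel's inequality, applied to each row, gives $h_t^2\|\mathbf C_{t-1}\|_F^2\le2E_{t-1}\|\bar\a_t-\bar\a_{t-1}\|^2$ for large $T$. As $\bar\a_t$ is a martingale bounded by $\eta$,
\begin{equation}\label{pin}
E_PR_T\le2\eta^2,\qquad\text{where }R_t=\sum_{s\le t}h_s^2\|\mathbf C_{s-1}\|_F^2.
\end{equation}

Let $\Lambda_t$ be the likelihood ratio of $P$ to $P_0$ up to date $t$. The ratio $\Lambda_t/\Lambda_{t-1}$ is the average of $\ell_{h_t\a}(Y_t,V_t)$ over the posterior at date $t-1$. By (C2),
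\[
\frac{\Lambda_t}{\Lambda_{t-1}}=1+\mu_t^\top\psi_t+\varrho_t,\qquad
E_{0,t-1}\varrho_t=0,\qquad E_{0,t-1}\varrho_t^2\le C(h_t^2\|\mathbf C_{t-1}\|_F^2+\|\mu_t\|^4).
\]
Fix $A$, and let $\tau$ be the largest $t\le T$ with $S_t\le A$ and $R_t\le\eta$. Both processes are increasing and predictable, so $\tau$ is a stopping time. Now $\sum_{t\le\tau}E_{0,t-1}\varrho_t^2\le C(\eta+A\eta^2)$ and $\sum_{t\le\tau}E_{0,t-1}|\mu_t^\top\psi_t|^q\le CA\eta^{q-2}$. Iterating conditional second moments, and then expanding the logarithm, gives
\begin{equation}\label{lan}
E_0\Lambda_\tau^2\le e^{C(A+1)},\qquad
\log\Lambda_\tau=\sum_{t\le\tau}\mu_t^\top\psi_t-\frac\kappa2S_\tau+o_p(1)\quad\text{under }P_0.
\end{equation}

(i) The first statement implies the third by Theorem \ref{t1}. The third implies the second because $P_0$ belongs to the null class. Suppose the first fails. Then $P(S_T\le A)\ge c$ along a subsequence, for some $A$ and $c>0$. By \eqref{pin}, $P(\tau=T)\ge c-o(1)$ there. Any test with $E_0\varphi\to0$ has $E_P\varphi1\{\tau=T\}\le(E_0\Lambda_\tau^2\,E_0\varphi)^{1/2}\to0$, so its power does not tend to one.

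(ii) Take $A=d^2+1$. Under $P$, $\tau=T$ with probability tending to one and $S_\tau\cp d^2$. By \eqref{lan}, $\log\Lambda_\tau$ is tight under $P_0$. Hence events determined by time $\tau$ that have vanishing $P$-probability also have vanishing $P_0$-probability, and both statements hold under $P_0$. The martingale CLT gives $\log\Lambda_T\cd N(-\kappa d^2/2,\kappa d^2)$ under $P_0$. The Neyman--Pearson lemma and Le Cam's third lemma give the first claim. Theorem \ref{t1} gives the second. \done

\subsection{Proof of Theorem \ref{t3}}

Put $r_0=1-b/\kappa$, so that $\exp\{-D_{b/\kappa}(P_0\|P)\}=\|\Lambda_T\|_{r_0}$, with norms taken under $P_0$. Fix $0<r_-<r_0<r_+<1$.

\emph{Step 1: the functions that occur.} For $r\in\{r_-,r_+\}$, let $Z_t=\{E_0(\Lambda_T^r\mid\text{dates}\le t)\}^{1/r}$. Fix the past. As a function of the observation $y$ at date $t$, $Z_t$ is proportional to
\[
\Big[\int\Big\{\int\ell_a(y)\,\nu_x(da)\Big\}^r\lambda(dx)\Big]^{1/r}.
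\]
Here $x$ denotes the future observations, $\nu_x$ is the posterior of $h_t\a$ given all dates except $t$, and $\lambda$ is a probability measure not depending on $y$. Put $\bar\nu=\int\nu_x\lambda(dx)$. By Jensen's inequality, the display lies between $1+\int\log\ell_a\,d\bar\nu$ and $\int\ell_a\,d\bar\nu$. After normalization to mean one, (C2) shows that it is a function $Z$ with
\begin{equation}\label{Z}
Z=1+\zeta^\top\psi+\varrho,\qquad \zeta=\int a\,d\bar\nu,\qquad\|\varrho\|_2\le C\eta^2,\qquad0<Z\le2\int\ell_a\,d\bar\nu.
\end{equation}
Since $E\ell_a\e_t=a$, the law $ZP_\varepsilon$ has mean $\mu=\zeta+O(\eta^2)$. Its directional $q$th moments are bounded by the last part of \eqref{Z}. Its covariance is $\I+o(1)$ by H\"older's inequality, because $E|Z-1|=O(\eta)$.

\emph{Step 2: one date.} Let $\mathcal H(Z)$ be the supremum of $\{\int(dQ)^b(Z\,dP_\varepsilon)^{1-b}\}^{1/(1-b)}$ over one-period laws $Q$ satisfying (C1) with constant $K'$. We claim that, uniformly over \eqref{Z},
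\begin{equation}\label{H}
\log\mathcal H(Z)=-(1+o(1))\,b\|\mu\|^2/2.
\end{equation}
The law $Q=(1-\xi)ZP_\varepsilon$ of Lemma \ref{l2} gives the lower bound, since
\[
EZ(1-\xi)^b=1-(1+o(1))b(1-b)\|\mu\|^2/2.
\]
For the upper bound, put $u=b/(1-b)$ and $X=(1-b)\mu^\top Y$. Let $w$ be $1+X$ clipped to $[1/2,3/2]$. Every admissible $Q$ has $E_Qw\le1+C\|\mu\|^q$. Also $w^{-u}=1-uX+u(u+1)X^2/2+O(|X|^q)$, so $EZw^{-u}=1-(1+o(1))b\|\mu\|^2/2$. H\"older's inequality bounds the integral by $(E_Qw)^b(EZw^{-u})^{1-b}$, which proves \eqref{H}.

For $x\ge-1$, $(1+x)^r=1+rx-r(1-r)x^2/2+O(\min(x^2,|x|^q))$. At $x=Z-1$ the remainder is $O(|\zeta^\top\psi|^q+\varrho^2)$. Therefore
\[
\log\|Z\|_r=-(1+o(1))(1-r)\kappa\|\zeta\|^2/2+O(\eta^2\|\zeta\|+\eta^4).
\]
We have $(1-r_+)\kappa<b<(1-r_-)\kappa$, and $\eta^2\|\zeta\|\le c\|\zeta\|^2+\eta^4/c$ for any $c>0$. So for large $T$,
\begin{equation}\label{sand}
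e^{-C\eta^4}\|Z\|_{r_-}\le\mathcal H(Z)\le e^{C\eta^4}\|Z\|_{r_+}.
\end{equation}
The explicit law above already achieves the left inequality. By homogeneity, \eqref{sand} also holds before normalization.

\emph{Step 3: iteration.} Let $H_t(Q)=\int(dQ)^b(Z_t\,dP_0)^{1-b}$, with both laws restricted to dates up to $t$. Then $H_T(Q)=\int(dQ)^b(dP)^{1-b}$ and $H_0=\|\Lambda_T\|_r^{1-b}$. Also $Z_{t-1}$ is the conditional $r$-norm of $Z_t$. With $r=r_+$, \eqref{sand} gives $H_t(Q)\le e^{C\eta^4}H_{t-1}(Q)$ for every null law. With $r=r_-$, it gives $H_t(Q)\ge e^{-C\eta^4}H_{t-1}(Q)$ for the null law whose transitions are those of Step 2. Thus
\[
e^{-CT\eta^4}\|\Lambda_T\|_{r_-}\le\sup_Qe^{-D_b(Q\|P)}\le e^{CT\eta^4}\|\Lambda_T\|_{r_+}.
\]
The functions $r\mapsto E_0\Lambda_T^r$ are convex with values in $[0,1]$, hence equicontinuous on compact subsets of $(0,1)$. Let $T\to\infty$ and then $r_\pm\to r_0$. \done

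\subsection{Proof of Proposition \ref{p1}}

Condition (C2) is invariant under linear changes of coordinates, so take $\Ga=\I$. The score is $\psi_i=\phi(W_i)/v$, and the moment bounds follow from \eqref{mart}.

First let $v=1$. Let $a,a^*$ be independent draws from a law $\nu$ on the ball of radius $R$, and put $\mathbf A=Eaa^\top$. Write $C_R$ for any bound of the form $Ce^{CR^2}$. Summing over coordinates gives $\|\log\ell_a-a^\top\psi\|_2\le C_R\|a\|^2$. With $l_x-1=x\phi+\varrho_x$, we have the orthogonal expansion
\[
\ell_a-1-a^\top\psi=\sum_i\varrho_{a_i}(W_i)+\sum_{|\mathcal I|\ge2}\prod_{i\in\mathcal I}\{l_{a_i}(W_i)-1\}.
\]
The $\nu$-average of the first sum has squared norm at most $C_R\sum_i(Ea_i^2)^2\le C_R\|\mathbf A\|_F^2$.

For the second sum, put $k_i=\langle l_{a_i}-1,l_{a_i^*}-1\rangle_{L_2(g)}$. Every monomial in the $k_i$ is a positive semidefinite kernel, so it has nonnegative mean. Also $0\le\prod_i(1+k_i)\le C_R$. The squared norm of the average is therefore
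\[
E\sum_{|\mathcal I|\ge2}\prod_{i\in\mathcal I}k_i\le E\Big(\sum_ik_i\Big)^2\prod_i(1+k_i)\le C_R\|E(x+y)\otimes(x+y)\|^2,
\]
where $x=(a_i\phi)_i$ and $y=(\varrho_{a_i})_i$ lie in $L_2(g)^N$ and the norm is Hilbert--Schmidt. We have $\|Ex\otimes x\|^2=(E\phi^2)^2\|\mathbf A\|_F^2$ and
\[
\|Ey\otimes y\|^2\le C_RE\Big(\sum_ia_i^2a_i^{*2}\Big)^2\le C_R\|\mathbf A\|_F^2.
\]
The mixed term $\|Ex\otimes y\|^2=E\langle x,x^*\rangle\langle y,y^*\rangle$ obeys the same bound by Cauchy--Schwarz. For random $v$, apply these bounds to $a/v$. They are integrable because $Ev^{-4}\exp\{C/(Kv)^2\}<\infty$ for large $K$.

If $v$ is unobserved, the density and score are $\bar\ell_a=E(\ell_a\mid\e)$ and $E(\psi\mid\e)$. The bounds persist by contraction and by $E(\log\ell_a\mid\e)\le\log\bar\ell_a\le\bar\ell_a-1$. For symmetric $g$, invariance under signed permutations makes the information matrix scalar. Its diagonal entry $E\{E(\psi_1\mid\varepsilon_1,\dots,\varepsilon_N)^2\}$ tends to $E\psi_1^2$ by martingale convergence, since $v^2=\lim N^{-1}\sum_i\varepsilon_i^2$. \done

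\subsection{Proofs of Proposition \ref{p2} and Corollary \ref{c1}}

Condition on $(v_t)$ and put
\[
u_t=\frac1{\omega T}\sum_{s<t}\frac{h_s^2}{v_s^2},\qquad X_t=\frac1{\sqrt{\omega T}}\sum_{s<t}\frac{h_s\Ga^{-1}Y_s}{v_s^2}.
\]
Then $X_t$ is sufficient for $a$ before date $t$, and $X_t\mid a\sim N(u_ta,u_t\I)$. By the law of large numbers, $\max_t|u_t-\kappa_v(\omega T)^{-1}\sum_{s<t}h_s^2|\cp0$. We may thus assume $u_t\le\kappa_v+1$.

The posterior has independent bounded coordinates. So $\Ga^{-1}e_t$ has conditional covariance $\I+O(1/T)$ and, by \eqref{mart}, bounded directional $q$th moments. If $\pi_i$ is the law of $a_i$, its posterior mean is $\bar a_{ti}=p_i'(X_{ti})/p_i(X_{ti})$, where
\[
p_i(x)=\int\cosh(yx)e^{-u_ty^2/2}\pi_i(dy).
\]
Here $p_i\ge c$ and $|p_i(x)-1|+|p_i'(x)|\le Ce^{C|x|}Ea_i^2$. Hence $\operatorname{var}(\bar a_{ti}^2)\le C(Ea_i^2)^4$ and
\[
E\bar a_{ti}^2=E_0(p_i'^2/p_i)=E_0p_i'^2+O\{(Ea_i^2)^3\}=Ea_ia_i^*e^{u_ta_ia_i^*}+O\{(Ea_i^2)^3\}.
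\]
Summing over the independent coordinates gives $E|\|\bar a_t\|^2-\Psi'(u_t)|\to0$, uniformly in $t$. Since $\Psi'$ and $\Psi''$ are uniformly bounded on compact sets,
\[
S_T=\frac1{\omega T}\sum_th_t^2\|\bar a_t\|^2=\int_0^1\Psi'(\kappa_vx)\,dx+o_p(1)=\frac{\Psi(\kappa_v)}{\kappa_v}+o_p(1).
\]
Doob's inequality gives $\max_t\|\bar a_t\|=O_p(1)$, so $\max_t\mu_t^\top\Sg^{-1}\mu_t\cp0$.

For the corollary, let $\lambda_i$ be the eigenvalues of $\Sg$. As $W_t$ is normal, we may take the columns of $\Ga$ to be orthogonal eigenvectors of lengths $\sqrt{\lambda_i}$. Let the $a_i$ have independent fair signs and $a_i^2=\sqrt2\Delta\lambda_i/\|\Sg\|_F$. Then $\Delta(\a)=\Delta$ and $\Psi(u)\to u^2\Delta^2$, so $S_T\cp\kappa_v\Delta^2$. Since $h_t-1$ is linear in $f_t$, \eqref{alt} is a case of \eqref{mod}. Theorem \ref{t1} bounds the average power, and hence the minimum power. \done

\subsection{Proof of Theorem \ref{t4}}

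The test is invariant under a common rescaling, so from now on $\|\Sg\|_F=1$. By (C4), $m^C(\delta^c+T^{-c})\to0$ for all $C,c>0$. Let $\Pi$ be the projection orthogonal to the factors in a block, and let $k=\Pi(\tilde h_tw_t)_t$. Then $\|k\|\le L\sqrt m$ and
\begin{gather*}
M_j=n_j\a+M_j^0,\qquad M_j^0=\sum_{t\in I_j}\tilde h_t\e_t,\\
G_j=c_j\a+G_j^0,\qquad G_j^0=\sum_{t\in I_j}k_t\e_t,\qquad c_j=\sum_{t\in I_j}\tilde h_t^2w_t.
\end{gather*}
The weights do not depend on $(\a,\mathbf B)$. Given the earlier blocks, (C1), \eqref{mart} and Cauchy--Schwarz give
\begin{equation}\label{mom}
E(u^\top M_j^0)^2\ge n_j|u|_{\Sg}^2/K,\quad\|u^\top M_j^0\|_q\le C\sqrt{n_j}|u|_{\Sg},\quad\|u^\top G_j^0\|_q\le CLm|u|_{\Sg}.
\end{equation}
If a random vector satisfies $\|u^\top X\|_q\le A|u|_{\Sg}$ for all $u$, then
\begin{equation}\label{dom}
\big\||X|_{\Sg}\big\|_q\le A,\qquad|EX|_{\Sg}\le A\|\Sg\|.
\end{equation}
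The first bound is Minkowski's inequality in an eigenbasis. The second follows on taking $u=\Sg EX$.

Let $\a=0$. Each term of $\hat\tau$ has conditional mean at least $K^{-2}$ and bounded $q/2$-norm. So $\hat\tau\ge K^{-2}-o_p(1)$ by \eqref{mart}. At least half of the weights in each block are at least $1/2$, so $\hat\kappa\ge1/4$. Thus $\hat\sigma\ge cT$ with probability tending to one. Splitting $G_j$ into its conditional mean and a martingale difference, \eqref{dom} and Doob's inequality give
\begin{equation}\label{maxt}
\max_k\Big|\sum_{j<k}G_j^0\Big|_{\Sg}=O_p\{m^C(J\delta+\sqrt J)\}=o_p(T/m).
\end{equation}
Put $X_k=\theta_k^\top M_k/\hat\sigma$. Then $\max s_k\cp0$ and $E_{k-1}|X_k|^q\le Cs_k^q$ by \eqref{mom}. After a predictable stopping, we may assume $s_k\le\epsilon\to0$. The finite number $x=E\sum_{k\le\nu}s_k^2=E\sum_{k\le\nu}X_k^2$ satisfies
\[
x\le1+EX_\nu^2\le1+(C\epsilon^{q-2}x)^{2/q},
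\]
so it is bounded. Therefore $E\sum_{k\le\nu}|X_k|^q\to0$, and $T_{DS}\cd N(0,1)$ by Lemma \ref{l1}(i).

Given the first $J_1$ blocks, the numerator of $T_{SP}$ is $O_p(\sqrt{n'}|\vartheta|_{\Sg})$. By \eqref{mart} and \eqref{mom}, its squared denominator is at least $\{n'/K-O_p(mJ^{2/q})\}|\vartheta|_{\Sg}^2$. As $n'\sim n/L$, we get $T_{SP}=O_p(1)$.

For any $\a$, orthogonality of martingale differences and \eqref{mom} give
\[
\sum_{j<k}M_j^\top M_k=\frac{1+o(1)}2n^2\|\a\|^2+O_p(n^{3/2}\|\a\|+n),\qquad\hat\tau=O_p(1+m^2\|\a\|^4).
\]
So $T_{LS}=O_p(1)$ if $\a=0$, and $T_{LS}/L\cp\infty$ if $\Delta(\a)/L\to\infty$. \done

\subsection{Proof of Theorem \ref{t5}}

Put $w_t^*=\min(L,v_t^{-2})$, $G_j^*=\sum_{t\in I_j}\tilde h_tw_t^*\e_t$ and $R_j=G_j^0-G_j^*$. Both $Ew_t^*$ and $Ew_t^{*2}v_t^2$ tend to $\kappa_v$.

\begin{lemma}\label{l3}
Assume (C3) and (C4), with symmetric $W_{ti}$ and $EW_{ti}^4<\infty$. The $R_j$ are independent and symmetric. Uniformly in $j$, $t$ and $u$, we have $E(u^\top R_j)^2=o(m)|u|_{\Sg}^2$ and $E|w_t-w_t^*|\to0$.
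\end{lemma}

\noindent{\it Proof.} Reversing the signs of all $W_t$ in a block leaves the weights unchanged, which gives symmetry. Let $\mathbf H$ be the hat matrix of $(1,f_t)$ in the block. The entries of $\mathbf H$ and $\I-\Pi$ are at most $L/m$ in modulus, and $\tilde h_t^2\le H_{tt}n_j\le L$.

We first replace the weights by functions of $v$. The $m\times m$ matrix $\mathbf A=(W_s^\top\Ga^\top\Ga W_t/\tr\Sg)$ satisfies $E\|\mathbf A-\I\|_F^2\le Cm^2/(\tr\Sg)^2\le Cm^2\delta^2$. So $\|\mathbf A-\I\|\le\sqrt\delta$ outside an event of probability at most $Cm^2\delta$ that is independent of $v$. In that case
\[
\|\hat\e_t\|^2=(1+O(\sqrt\delta))r_t\tr\Sg,\qquad r_t=\sum_s(\I-\mathbf H)_{ts}^2v_s^2.
\]
Put $w_t^\circ=\min(L,\bar r/r_t)$, where $\bar r$ is the block average, and $k^\circ=\Pi(\tilde h_tw_t^\circ)_t$. Then $|w_t-w_t^\circ|\le CL\sqrt\delta$ outside the exceptional event. On that event, use Cauchy--Schwarz and $E(u^\top\Ga W_t)^4\le C|u|_{\Sg}^4$. This gives
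\[
E\Big\{\sum_t(k_t-k_t^\circ)u^\top\e_t\Big\}^2\le m^C\sqrt\delta\,|u|_{\Sg}^2.
\]
It remains to show that $E\sum_t(k_t^\circ-\tilde h_tw_t^*)^2v_t^2=o(m)$ and $E|w_t^\circ-w_t^*|\to0$.

Let $y=(\I-\Pi)(\tilde h_tw_t^*)_t$. Since $(\I-\Pi)\tilde h=0$, we have $Ey=0$ and $E\|y\|^2\le L^3$. Also $\|y\|_\infty^2\le L\|y\|^2/m$. Together with \eqref{mart}, this shows that for some $c>0$ the event
\[
\mathcal V=\Big\{\|y\|_\infty\le m^{-c},\ \Big|m^{-1}\sum_tv_t^2-1\Big|\le m^{-c}\Big\}
\]
has probability $1-O(m^{-c})$. On $\mathcal V$ we have $r_t/\bar r=v_t^2(1+O(m^{-c}))+O(m^{-c})$, so $|w_t^\circ-w_t^*|\le CL^2m^{-c}$. The absolute row sums of $\Pi$ are at most $1+L$. Hence $|k_t^\circ-\tilde h_tw_t^*|$ is at most $L^Cm^{-c}$ on $\mathcal V$, and at most $L^C$ always. Finally, $Ev_t^21_{\mathcal V^c}\le Cm^{-c(1-2/q)}$ by H\"older's inequality. Both claims follow. \done

\medskip
Write $n_{<k}=\sum_{j<k}n_j$ and $c_{<k}=\sum_{j<k}c_j$. Lemma \ref{l3} and Chebyshev's inequality give
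\begin{equation}\label{ck}
\max_kE|c_{<k}-\kappa_vn_{<k}|=o(T).
\end{equation}

\emph{Part (i).} Here $\|\a\|^2=O(1/T)$ and $|\a|_{\Sg}^2=O(\delta/T)$. By Lemma \ref{l3}, $\hat\kappa\cp\kappa_v$. At $\a=0$ the terms of $\hat\tau$ are independent with mean one and bounded $q/2$-norm, and $\a$ changes each by $o(1)$ in mean. So $\hat\sigma^2=(1+o_p(1))\kappa_vn^2/2$.

Decompose $\theta_k=c_{<k}\a+\sum_{j<k}G_j^*+\sum_{j<k}R_j$. The first and third terms have expected squared $\Sg$-norm $o(T)$. Expand $|\sum_{j<k}G_j^*|_{\Sg}^2$ over pairs of dates. The diagonal terms are independent, with means $\tilde h_t^2(\kappa_v+o(1))$ and $q/2$-norms at most $L^C$. The off-diagonal sum is centred, with variance at most $CT^2\tr\Sg^4=o(T^2)$. By \eqref{mart} and \eqref{ck}, uniformly in $k$,
\[
E\big||\theta_k|_{\Sg}^2-\kappa_vn_{<k}\big|=o(T),\qquad E\big|\a^\top\theta_k-\kappa_vn_{<k}\|\a\|^2\big|=o(1).
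\]
Apply Lemma \ref{l1}(ii) with
\[
X_k=\theta_k^\top M_k^0/\hat\sigma,\qquad s_k^2=n_k|\theta_k|_{\Sg}^2/\hat\sigma^2,\qquad A_k=n_k\a^\top\theta_k/\hat\sigma.
\]
Since $\sum_{k>2J_0}n_kn_{<k}\sim n^2/2$, we have $\sum s_k^2\cp1$. Also $\sum|A_k-\hat\sigma\|\a\|^2s_k^2|\cp0$ and $\hat\sigma\|\a\|^2\cp\sqrt{\kappa_v}\,\Delta$. By \eqref{mom} and \eqref{maxt}, $\sum E_{k-1}|X_k|^q\le C\max s_k^{q-2}\sum s_k^2\cp0$. This proves (i).

\emph{Part (ii).} Measure coordinate $i$ of $G_j$, $G_j^*$, $R_j$ and $\a$ in units of $\Sigma_{ii}^{1/2}$. Sums over $j$ run up to $J_1$. We have $\max_tv_t^2=O_p(T^{2/q})$. Hence, with probability tending to one, all $R_{ji}^2$ and $G_{ji}^{*2}$ are at most $B=T^{2/q+c}\log(NT)$. Choose $c>0$ so small that $B\log N=o(T)$.

Truncation at $B$ changes the mean of each square by $o(1)$, because its $q/2$-norm is at most $m^C$. Bernstein's inequality and Lemma \ref{l3} then give, uniformly in $i$,
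\[
\sum_jR_{ji}^2=o_p(T),\qquad\sum_jG_{ji}^{*2}=(1+o_p(1))\kappa_v\omega T.
\]
Also $\sum_jc_j^2\alpha_i^2\le m^C\log N=o(T)$, so $\hat s_i^2=(1+o_p(1))\kappa_v\omega T$ uniformly. By symmetry and Hoeffding's inequality, $\max_i|\sum_jR_{ji}|=o_p(\sqrt{T\log N})$. Moreover $\sum_jG_j^*=\varsigma\zeta$, where $\zeta\sim N(0,\mathbf R)$ and $\varsigma^2=\sum_t\tilde h_t^2w_t^{*2}v_t^2=(1+o_p(1))\kappa_v\omega T$. With \eqref{ck}, uniformly in $i$,
\begin{equation}\label{ti}
t_i=\zeta_i+\sgn(\alpha_i)\sqrt{2r\log N}+o_p(\sqrt{\log N}).
\end{equation}

Let $\mathcal I$ be the support of $\a$. Changing $x$ by $o(\sqrt{\log N})$ changes $\chi(x)$ by a factor $N^{o(1)}$, and $E\chi(\zeta_i)^2\le C\sqrt{\log N}$. If $i\in\mathcal I$ and $t_i\alpha_i\le0$, then $|t_i|\le|\zeta_i|+o_p(\sqrt{\log N})$. Markov's inequality therefore gives
\begin{equation}\label{noise}
\sum_{i\notin\mathcal I}\chi(t_i)^2\le N^{1+o_p(1)},\qquad\sum_{i\in\mathcal I:\ t_i\alpha_i\le0}\chi(t_i)\le N^{1-\beta+o_p(1)}.
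\end{equation}

Put $x=\min(2\sqrt r,1)$ and $y=1-\beta-(x-\sqrt r)_+^2$. If $r>\rho(\beta)$, then $y+x^2/2>1/2$, and in particular $y>0$. The number of $i\in\mathcal I$ with $\sgn(\alpha_i)\zeta_i\ge(x-\sqrt r)\sqrt{2\log N}$ has mean $N^{y+o(1)}$. Its variance is at most $\|\mathbf R\|$ times its mean. This follows from the Hermite expansion, since all entrywise powers of $\mathbf R$ have norm at most $\|\mathbf R\|$.

By Chebyshev's inequality and \eqref{ti}, $A=\sum_{i\in\mathcal I}\chi(t_i)\ge N^{1/2+c_1}$ with probability tending to one, for some $c_1>0$. Now use \eqref{noise} and $\sum_{i\in\mathcal I}\chi(t_i)^2\le A\sqrt N$. With probability tending to one, $\vartheta^\top\a>0$ and
\[
\frac{n'(\vartheta^\top\a)^2}{|\vartheta|_{\Sg}^2}\ge\frac{c\log N}{L}\,\frac{A^2}{A\sqrt N+N^{1+o_p(1)}}\ge N^{c_1}.
\]
Here $L=o(\log N)$, because $K\delta\ge N^{-1/2}$. Given the first $J_1$ blocks, the numerator of $T_{SP}$ is $n'\vartheta^\top\a+O_p(\sqrt{n'}|\vartheta|_{\Sg})$. Its squared denominator is at most $2mn'(\vartheta^\top\a)^2+O_p(n'|\vartheta|_{\Sg}^2)$. Hence $T_{SP}/L\cp\infty$.

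Finally, let $\Sg$ be diagonal and $r<r'<\rho(\beta)$. Use \eqref{alt} with $h=\mathbf M_{\mathbf F}1_T$, a uniformly random support and positive signs. Given $(v_t)$, a sufficient statistic has independent $N(0,1)$ noise and nonzero means $\{2r(1+o_p(1))\log N\}^{1/2}$. For nonzero means $\sqrt{2r'\log N}$, the mixture and the null law merge in total variation (Ingster, 1997; Donoho and Jin, 2004; see Hall and Jin, 2010, for supports of fixed size). Adding noise shows that the same holds uniformly for smaller means. So the average power is at most $\gamma+o(1)$. \done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it J. Econometrics} 34.

Chen, J., Hong, H. and Stein, J. C. (2001). Forecasting crashes: trading volume, past returns, and conditional skewness in stock prices. {\it J. Financial Economics} 61.

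Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} 38.

Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER working paper.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. {\it Probab. Theory Related Fields} 176.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. {\it Econometrica} 83.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Feng, L., Lan, W., Liu, B. and Ma, Y. (2022). High-dimensional test for alpha in linear factor pricing models with sparse alternatives. {\it J. Econometrics} 229.

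Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it J. Bus. Econom. Statist.} 39.

F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. {\it Finance Stoch.} 3.

F\"ollmer, H. and Schweizer, M. (1991). Hedging of contingent claims under incomplete information. In {\it Applied Stochastic Analysis}. Gordon and Breach.

Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. {\it Econometrica} 57.

Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\it Ann. Statist.} 38.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6.

Kabanov, Yu. M. and Kramkov, D. O. (1998). Asymptotic arbitrage in large financial markets. {\it Finance Stoch.} 2.

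Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. {\it Ann. Statist.} 11.

Liu, B., Feng, L. and Ma, Y. (2023). High-dimensional alpha test of the linear factor pricing models with heavy-tailed distributions. {\it Statist. Sinica} 33.

Liu, W., Yu, X., Zhong, W. and Li, R. (2024). Projection test for mean vector in high dimensions. {\it J. Amer. Statist. Assoc.} 119.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} 2.

Montanari, A. (2008). Estimating random variables from random sparse observations. {\it Eur. Trans. Telecommun.} 19.

Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. {\it J. Financial Econometrics} 22.

Shafer, G. and Vovk, V. (2001). {\it Probability and Finance: It's Only a Game!} Wiley.

Tehranchi, M. (2004). Explicit solutions of some utility maximization problems in incomplete markets. {\it Stochastic Process. Appl.} 114.

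von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36.

Yan, G., Zhao, P. and Feng, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.

Zariphopoulou, T. (2001). A solution approach to valuation with unhedgeable risks. {\it Finance Stoch.} 5.

Zhao, P., Feng, L., Wang, H. and Wang, Z. (2024). Double robust high dimensional alpha test for linear factor pricing model. arXiv:2408.06612.

Zhao, P., Ma, H. and Feng, L. (2026). High dimensional alpha test for linear factor pricing model with $L_q$-norm. arXiv:2603.29764.

Zhao, P. and Zhuang, D. (2026). Cauchy-aggregated ridge tests for high-dimensional factor pricing models. arXiv:2610.06112.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
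\par}
\end{document}
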